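# A Short Convergence Proof for the Learned Alternating Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned alternating minimization algorithm (LAMA) is a method for a nonsmooth, nonconvex, two-block model of dual-domain image reconstruction. Ding, Zhang, Wang, Ye and Chen proved that the iterates at which LAMA lowers its smoothing parameter have accumulation points, and that all of these are Clarke stationary. We give a shorter, self-contained proof that uses only calculus and compactness. It needs no Lipschitz constants, no summability estimate for the gradients and no subdifferential calculus. It also applies under a weaker hypothesis: the feature maps need only be continuously differentiable.

## 1 Introduction

Many deep networks for image reconstruction are built by unrolling an optimization method, with one iteration per layer. If the method provably converges, the network can be interpreted as a solver for a variational model. Ding et al. [1, 2] designed LAMA and its network, LAMA-Net, on this principle in order to recover an image together with its full measurement data. Their main result [2, Theorem 1] says that a specified subsequence of the iterates has accumulation points, all of which are Clarke stationary.

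The proof in [2] rests on three lemmas. The first computes the Clarke subdifferential of the regularizer, and the second bounds the Lipschitz constant of its smoothed gradient. Both are imported from [3]. The third uses a chain of block-by-block estimates to bound the squared gradient by the decrease in the objective.

We prove the same theorem without any of these lemmas. (i) We write the two half-steps of the safeguard as one step, along a direction that depends continuously on the point and the step size. Compactness then replaces the Lipschitz estimates. (ii) We obtain stationarity from one smooth function that touches the objective from below, so no subdifferential is computed. (iii) As a by-product, the Jacobians of the feature maps need not be bounded or Lipschitz continuous.

Section 2 discusses earlier work and the origin of the ideas we use. Section 3 describes the model and the algorithm. The proof is in Section 4, and Section 5 compares it with the original. Section 6 concludes.

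## 2 Related Work

### 2.1 Convergent learned descent algorithms

The line of analysis leading to [2] begins with the learnable descent algorithm [3] and its inexact variant [4], which have one block of variables. The two-block theorem was stated in [1], with a brief proof in the supplement, and was proved in detail in [2].

Chen, Liu and Zhang [5] treat more general two-block objectives by similar estimates. They take as hypotheses both the Lipschitz continuity of the smoothed gradients and the fact that their limits are Clarke subgradients. The recent one-block analysis of Chen, Ding and Ye [6] again uses the two lemmas of [3]. The estimates in [5, 6] also yield complexity bounds, which are not part of the theorem considered here.

### 2.2 Smoothing methods and line searches

LAMA uses Nesterov's smoothing [7]. Its rule for lowering the smoothing parameter comes from the smoothing gradient methods of Zhang and X. Chen [8, 9]. So does the outline of our proof: show by contradiction that the parameter tends to zero, and then pass to the limit.

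The limiting step is known as gradient consistency. Burke and Hoheisel [10] and Kume and Yamada [11] establish it for broad classes of composite functions by variational analysis. Our Lemma 2 is a special case with a direct proof. Certifying a subgradient by a smooth minorant is a standard device [12, Proposition 8.5].

Our Lemma 1 adapts to LAMA's alternating step the classical analysis of the Armijo rule for $C^1$ functions [13, Proposition 1.2.1]. The argument that keeps the iterates bounded is the one in [2]. We cite these works for their ideas, and the proof invokes none of their results.

## 3 Background

### 3.1 The Dual-Domain Model

Let $x$ be an image, $z$ its full measurement data, and $y=(x,z)\in\mathbb R^n\times\mathbb R^p$. All norms are Euclidean. The objective in [2] is $f(x,z)+R(x)+Q(z)$, where

$$
f(x,z)=\tfrac12\|Ax-z\|^2+\tfrac\lambda2\|P_0z-s_0\|^2,\qquad
R(x)=\sum_{i=1}^{m_R}\|g_i^R(x)\|,\qquad
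Q(z)=\sum_{i=1}^{m_Q}\|g_i^Q(z)\|.
$$

Here $A$ is the forward operator, $P_0$ is a sampling matrix and $s_0$ is the observation. The vector-valued feature maps $g_i^R$ and $g_i^Q$ are given by networks with smooth activations. We list all $m=m_R+m_Q$ of them as functions $g_1,\dots,g_m$ of $y$, so that the objective is

$$
\Phi(y)=f(y)+\sum_{i=1}^m\|g_i(y)\|. \tag{1}
$$

We use only two properties of this model.

- **(A1)** The maps $f,g_1,\dots,g_m$ are continuously differentiable.
- **(A2)** $\Phi$ is coercive, that is, $\Phi(y)\to\infty$ as $\|y\|\to\infty$.

Both are also used in [2], where coercivity is invoked in the proof of Theorem 1. By (A1), $\Phi$ is locally Lipschitz.

### 3.2 The Algorithm

LAMA has three stages. The first replaces each norm in (1) by a smooth function. For $\varepsilon>0$, set

$$
h_\varepsilon(a)=
\begin{cases}
\dfrac{\|a\|^2}{2\varepsilon}+\dfrac\varepsilon2, & \|a\|\le\varepsilon,\\[2mm]
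\|a\|, & \|a\|>\varepsilon,
\end{cases}
\qquad\qquad
F_\varepsilon(y)=f(y)+\sum_{i=1}^m h_\varepsilon(g_i(y)).
$$

The smoothed objective of [2] is $\Phi_\varepsilon=F_\varepsilon-m\varepsilon/2$. The algorithm uses only gradients and differences of values at a common $\varepsilon$, so this constant has no effect on it.

The two pieces of $h_\varepsilon$ have equal values and gradients on $\|a\|=\varepsilon$. Hence $F_\varepsilon$ is $C^1$, and with $\nabla g_i$ denoting the Jacobian,

$$
\nabla F_\varepsilon(y)=\nabla f(y)+\sum_{i=1}^m\nabla g_i(y)^\top\frac{g_i(y)}{\max\{\varepsilon,\|g_i(y)\|\}}. \tag{2}
$$

As a function of $\varepsilon$, the value $h_\varepsilon(a)$ equals $\|a\|$ for $\varepsilon\le\|a\|$ and is increasing for $\varepsilon\ge\|a\|$. Therefore

$$
\Phi\le F_{\varepsilon'}\le F_\varepsilon\qquad\text{whenever }0<\varepsilon'\le\varepsilon. \tag{3}
$$

The second stage takes a descent step for $F_\varepsilon$ from the current point $y=(x,z)$. LAMA first computes a candidate $u=(u^x,u^z)$ by learned residual updates [2, Algorithm 1, lines 2–5]. Their form plays no role in the proof, so we allow $u$ to be any point. The candidate is accepted if

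$$
F_\varepsilon(u)\le F_\varepsilon(y)-\eta\|u-y\|^2
\quad\text{and}\quad
\eta\|\nabla F_\varepsilon(y)\|\le\|u^x-x\|+\|u^z-z\|. \tag{4}
$$

Otherwise a safeguard takes a gradient step in $z$ of size $t\bar\alpha$, followed by a gradient step in $x$ of size $t\bar\beta$. Together these lead to the point $y-t\,d_\varepsilon(y,t)$, where

$$
d_\varepsilon(y,t)=\Big(\bar\beta\,\nabla_xF_\varepsilon\big(x,\;z-t\bar\alpha\nabla_zF_\varepsilon(y)\big),\ \ \bar\alpha\,\nabla_zF_\varepsilon(y)\Big). \tag{5}
$$

The factor $t\in(0,1]$ is reduced until

$$
F_\varepsilon\big(y-t\,d_\varepsilon(y,t)\big)\le F_\varepsilon(y)-\delta t^2\|d_\varepsilon(y,t)\|^2. \tag{6}
$$

The third stage lowers the smoothing parameter if the new iterate meets the *reduction criterion*

$$
\|\nabla F_{\varepsilon_k}(y_{k+1})\|<\sigma\gamma\varepsilon_k. \tag{7}
$$

> **Algorithm 1** (LAMA [1, 2]).
>
> **Input:** $y_0$; constants $\varepsilon_0,\eta,\delta,\sigma,\bar\alpha,\bar\beta>0$ and $\rho,\gamma\in(0,1)$. Set $t=1$.
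>
> For $k=0,1,2,\dots$, with $y=y_k$ and $\varepsilon=\varepsilon_k$:
>
> 1. Compute a candidate $u$. If (4) holds, set $y_{k+1}=u$.
> 2. Otherwise, replace $t$ by $\rho t$ as long as (6) fails, and then set $y_{k+1}=y-t\,d_\varepsilon(y,t)$.
> 3. If (7) holds, set $\varepsilon_{k+1}=\gamma\varepsilon_k$. If not, set $\varepsilon_{k+1}=\varepsilon_k$.

The pseudocode in [2] carries reduced step sizes over to later iterations, whereas the analysis there restarts each line search. To cover both conventions, we allow $t$ to be reset to $1$ at the start of any iteration.

## 4 Convergence Analysis of LAMA

We use the same notion of stationarity as [2].

**Definition 1** (Clarke stationary point). For a locally Lipschitz function $\Phi$, let

$$
\Phi^\circ(\bar y;r)=\limsup_{y\to\bar y,\ s\downarrow0}\frac{\Phi(y+sr)-\Phi(y)}{s},
\qquad
\partial^c\Phi(\bar y)=\{q:\langle q,r\rangle\le\Phi^\circ(\bar y;r)\text{ for all }r\}.
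$$

The point $\bar y$ is *Clarke stationary* if $0\in\partial^c\Phi(\bar y)$, that is, if $\Phi^\circ(\bar y;r)\ge0$ for all $r$.

Two lemmas precede the theorem, and both assume only (A1). The first concerns the safeguard away from critical points.

**Lemma 1.** *Fix $\varepsilon>0$, and let $K$ be a nonempty compact set on which $\nabla F_\varepsilon$ does not vanish. There are $c>0$ and $\tau\in(0,1]$ such that, for every $y\in K$:*

*(i) $\|d_\varepsilon(y,t)\|\ge c$ for all $t\in[0,1]$;*

*(ii) condition (6) holds for all $t\in(0,\tau]$.*

*Proof.* Write $F=F_\varepsilon$ and $d=d_\varepsilon(y,t)$. By (5), $d$ is continuous on the compact set $K\times[0,1]$. If $d=0$, its second block gives $\nabla_zF(y)=0$, and its first block then gives $\nabla_xF(y)=0$. This is excluded on $K$. So $\|d\|$ has a positive minimum, which proves (i).

By the fundamental theorem of calculus, for $t>0$ condition (6) is equivalent to

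$$
G(y,t):=\int_0^1\langle\nabla F(y-st\,d),\,d\rangle\,\mathrm ds-\delta t\|d\|^2\ \ge\ 0.
$$

The function $G$ is continuous on $K\times[0,1]$, and

$$
G(y,0)=\bar\beta\|\nabla_xF(y)\|^2+\bar\alpha\|\nabla_zF(y)\|^2
$$

has a positive minimum on $K$. By uniform continuity, $G>0$ on $K\times[0,\tau]$ for some $\tau\in(0,1]$. This proves (ii). ∎

The second lemma passes from the smoothed objectives to $\Phi$.

**Lemma 2.** *Let $y_j\to\bar y$ and $0<\varepsilon_j\to0$ be any sequences with $\nabla F_{\varepsilon_j}(y_j)\to0$. Then $\bar y$ is a Clarke stationary point of $\Phi$.*

*Proof.* The vectors $g_i(y_j)/\max\{\varepsilon_j,\|g_i(y_j)\|\}$ lie in the closed unit ball. After passing to a subsequence, for each $i$ they converge to some $w_i$ with $\|w_i\|\le1$. If $g_i(\bar y)\ne0$, then $w_i=g_i(\bar y)/\|g_i(\bar y)\|$. Thus $\langle w_i,g_i(\bar y)\rangle=\|g_i(\bar y)\|$, whether or not $g_i(\bar y)$ vanishes. The $C^1$ function

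$$
\psi(y)=f(y)+\sum_{i=1}^m\langle w_i,g_i(y)\rangle
$$

therefore satisfies $\psi\le\Phi$ and $\psi(\bar y)=\Phi(\bar y)$. By (2), $\nabla\psi(\bar y)=\lim_j\nabla F_{\varepsilon_j}(y_j)=0$. Hence, for every $r$,

$$
\Phi^\circ(\bar y;r)\ \ge\ \limsup_{s\downarrow0}\frac{\Phi(\bar y+sr)-\Phi(\bar y)}{s}\ \ge\ \lim_{s\downarrow0}\frac{\psi(\bar y+sr)-\psi(\bar y)}{s}=0. \qquad ∎
$$

We can now prove [2, Theorem 1].

**Theorem 1.** *Assume (A1) and (A2), and run Algorithm 1 without a stopping rule from any $y_0=(x_0,z_0)$ and any $\varepsilon_0>0$. Then every line search terminates, and (7) holds at infinitely many indices $k_1<k_2<\cdots$. The subsequence $\{y_{k_l+1}\}$ has an accumulation point, and all of its accumulation points are Clarke stationary points of $\Phi$.*

*Proof.* **The iterates exist and are bounded.** If $\nabla F_{\varepsilon_k}(y_k)=0$, then $d_{\varepsilon_k}(y_k,t)=0$ and (6) holds at once. Otherwise the line search terminates by Lemma 1(ii) with $K=\{y_k\}$. By (3), (4) and (6),

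$$
F_{\varepsilon_{k+1}}(y_{k+1})\le F_{\varepsilon_k}(y_{k+1})\le F_{\varepsilon_k}(y_k).
$$

Since $\Phi\le F_{\varepsilon_k}$, all iterates lie in $S=\{y:\Phi(y)\le F_{\varepsilon_0}(y_0)\}$, which is compact by (A2).

**The criterion is met infinitely often.** Suppose that (7) fails for all $k\ge N$, and put $\varepsilon=\varepsilon_N$. For every $k>N$, we then have $\varepsilon_k=\varepsilon$, and $y_k$ belongs to the compact set

$$
K=\{y\in S:\|\nabla F_\varepsilon(y)\|\ge\sigma\gamma\varepsilon\}.
$$

Take $c$ and $\tau$ from Lemma 1, and let $t'$ be the value of $t$ at the end of iteration $N$. From then on, $t$ can be reduced only when it exceeds $\tau$, so it never falls below $t_*=\min\{t',\rho\tau\}>0$.

For $k>N$, a safeguard step thus has length at least $ct_*$. An accepted candidate gives a step of length at least $\eta\sigma\gamma\varepsilon/2$, by the second inequality in (4). By (6) and the first inequality in (4), each of these iterations lowers $F_\varepsilon$ by at least a fixed positive amount. This is impossible, because $F_\varepsilon$ is bounded on $K$.

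**The accumulation points are stationary.** The infinite sequence $\{y_{k_l+1}\}$ lies in $S$, so it has an accumulation point. Moreover,

$$
\varepsilon_{k_l}=\gamma^{l-1}\varepsilon_0\to0
\qquad\text{and}\qquad
\|\nabla F_{\varepsilon_{k_l}}(y_{k_l+1})\|<\sigma\gamma^l\varepsilon_0\to0.
$$

Lemma 2 therefore applies to every convergent subsequence of $\{y_{k_l+1}\}$. ∎

## 5 Comparison with the Original Proof

The table shows what replaces each part of the argument in [2].

| Task | Proof in [2] | Proof here |
|---|---|---|
| Line search terminates | Lipschitz bound from [3], then the descent inequality in each block | $G$ is continuous and positive at $t=0$ |
| $\varepsilon_k\to0$ | Bound on the number of backtracks, comparison of gradients across blocks with an auxiliary parameter, and a telescoping sum of squared gradients | Otherwise the step lengths are bounded below |
| Limits are stationary | Subdifferential formula from [3], a sum rule, and comparison of index sets | One smooth minorant $\psi$ |
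| Iterates are bounded | Monotonicity in $\varepsilon$ and coercivity | The same |

Theorem 1 places no restriction on the starting point or on the candidates. It therefore covers the iterations underlying both LAMA-Net and iLAMA-Net [2], with any learned step sizes.

Coercivity is used in [2] but not listed in the statement of the theorem there. It cannot simply be dropped. Take $n=p=1$, $A=0$, $g^Q=0$ and $g^R(x)=\log(1+e^x)$. Then $\Phi$ is smooth and $\partial\Phi/\partial x>0$ everywhere, so it has no Clarke stationary point.

The constants in Lemma 1 are not explicit, so the proof gives no rate of convergence. The theorem in [2] asserts none. For rates under Lipschitz hypotheses, see [5, 6].

## 6 Conclusion

The convergence theorem for LAMA follows from two elementary facts. On a compact set without critical points of the smoothed objective, the iterations lower that objective by at least a fixed amount, which forces the smoothing parameter to zero. At any accumulation point of the specified subsequence, the original objective is touched from below by a smooth function with zero gradient. Together they prove the full theorem for every coercive model of the form (1) with continuously differentiable $f$ and $g_i$.

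## References

[1] C. Ding, Q. Zhang, G. Wang, X. Ye and Y. Chen. Learned alternating minimization algorithm for dual-domain sparse-view CT reconstruction. In *MICCAI 2023*, pages 173–183. Springer, 2023. arXiv:2306.02644.

[2] C. Ding, Q. Zhang, G. Wang, X. Ye and Y. Chen. LAMA-Net: A convergent network architecture for dual-domain reconstruction. arXiv:2507.22316, 2025.

[3] Y. Chen, H. Liu, X. Ye and Q. Zhang. Learnable descent algorithm for nonsmooth nonconvex image reconstruction. *SIAM Journal on Imaging Sciences*, 14(4):1532–1564, 2021.

[4] Q. Zhang, M. Alvandipour, W. Xia, Y. Zhang, X. Ye and Y. Chen. Provably convergent learned inexact descent algorithm for low-dose CT reconstruction. arXiv:2104.12939, 2021.

[5] Y. Chen, L. Liu and L. Zhang. A learned proximal alternating minimization algorithm and its induced network for a class of two-block nonconvex and nonsmooth optimization. arXiv:2411.06333, 2024.

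[6] Y. Chen, C. Ding and X. Ye. Transferable optimization network for cross-domain image reconstruction. arXiv:2603.07831, 2026.

[7] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[8] C. Zhang and X. Chen. Smoothing projected gradient method and its application to stochastic linear complementarity problems. *SIAM Journal on Optimization*, 20(2):627–649, 2009.

[9] X. Chen. Smoothing methods for nonsmooth, nonconvex minimization. *Mathematical Programming*, 134:71–99, 2012.

[10] J. V. Burke and T. Hoheisel. Epi-convergent smoothing with applications to convex composite functions. *SIAM Journal on Optimization*, 23(3):1457–1479, 2013.

[11] K. Kume and I. Yamada. A variable smoothing for weakly convex composite minimization with manifold constraint via parametrization. arXiv:2412.04225, 2024.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

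[13] D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.
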